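# Verifying General Distribution Properties with Public Coins Costs Nearly $N^{4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

An auditor holds a few samples from a population. An untrusted analyst wants to convince her that, after a small correction, no group on a public list is over-represented. Herman and Rothblum [FOCS 2024] showed that such claims have interactive proofs whose cost is sublinear in the domain size $N$. Their result covers every distribution property whose distance can be approximated in NC, and their verifier hides samples inside its messages. How efficient can a verifier be if its messages do not depend on its samples, as is the case with public coins?

We show that for every $\gamma>0$ there is an explicit convex property in this class for which every such statistically sound proof system has $s+c\ge N^{4/5-\gamma}$. Here $s$ counts the verifier's samples and $c$ counts the prover's bits. More precisely, $sc\sqrt{s+c}\ge N^{2-\gamma}$ whenever $1\le s,c\le N^{1-\gamma}$. The bound is unconditional. It holds at constant distance, for any number of rounds, and for computationally unbounded parties. Published lower bounds for efficiently decidable properties stop at $\sqrt N$. In particular, Herman's $\widetilde O(N^{2/3})$ public-coin protocol for label-invariant properties [RANDOM 2024] cannot be extended to general ones.

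## 1 Introduction

How much can an untrusted prover help a verifier that sees only a few samples from a distribution? Chiesa and Gur [CG18] began the study of this question. For a label-invariant property of distributions over $[N]$, it is enough to use $\widetilde O(\sqrt N)$ samples and bits [HR22, HR23]. If the verifier may only send random coins, then $\widetilde O(N^{2/3})$ suffice [Her24].

Herman and Rothblum [HR24] went far beyond label invariance. They verify any property whose distance is approximable in NC, using $\widetilde O(N^{1-1/19})$ samples and $\widetilde O(N^{1-1/38})$ bits. Their central device is the *hidden query*: the verifier mixes locations derived from its own samples into its questions. As they remark, this relies heavily on private coins. It also discloses the verifier's data to the prover. One would like to lower the exponents and to remove the hidden queries, so we ask:

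*If the verifier's messages are independent of its samples, how cheaply can general distribution properties be verified? Are they as easy as label-invariant ones?*

### 1.1 This Work: A Lower Bound for General Distribution Properties

Call a verifier *sample-oblivious* if its samples affect only its final decision. Its messages may depend on the transcript and on secret coins. Every public-coin verifier is sample-oblivious.

**Theorem 1.1** (Main result). *For every constant $\gamma\in(0,1/5)$ there is a convex distribution property $\mathcal P=(\mathcal P_N)$ such that:*

- ***Efficient decision:*** *for every constant $\rho>0$, the distance to $\mathcal P$ can be approximated to within $\rho$ by logspace-uniform circuits of polynomial size and polylogarithmic depth.*
- ***Costly verification:*** *let $N$ be sufficiently large. Consider a statistically sound proof system with a sample-oblivious verifier, which accepts distributions in $\mathcal P_N$ and rejects those that are $0.1$-far from it. If the verifier draws $s$ samples and the prover sends $c$ bits, where $1\le s,c\le N^{1-\gamma}$, then*
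$$s\,c\,\sqrt{s+c}\ \ge\ N^{2-\gamma}.$$

*In particular, every such proof system has $s+c\ge N^{4/5-\gamma}$.*

The theorem does not restrict the number of rounds, the length of the verifier's messages, or either party's running time. The honest prover may know the distribution exactly. At one end of the tradeoff, a verifier with $\widetilde O(\sqrt N)$ samples must receive more than $N^{1-\gamma}$ bits.

**The property.** We fix a list of polynomially many groups, each of size at most $\log^2N$. The property says that, after moving 1% of the probability mass, no group exceeds a given quota. It is thus a neighborhood of a polytope defined by packing constraints.

**Comparison to known results.** Chiesa and Gur [CG18] proved that verifying uniformity takes $\Omega(\sqrt N)$ samples. They also proved that public-coin proofs improve on testing at most quadratically. Every property can be tested with $O(N)$ samples, so neither argument can pass $\sqrt N$. Theorem 1.1 passes both this bound and the upper bound of [Her24]. Hence, with public coins, general properties are polynomially harder to verify than all label-invariant ones.

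**Scope.** We make no claim about verifiers whose messages depend on their samples, such as the verifier of [HR24] itself. We do not prove a matching upper bound.

### 1.2 Further Related Work

The closest lower bound is that of Kalai and Rothblum [KR15], for interactive proofs of proximity with query access. Like them, we use a cheating prover that perturbs its input, together with a pseudorandom family of inputs. Their bound assumes very strong pseudorandom generators. Ours needs no assumption, and it applies to a property whose *distance* is easy to approximate.

Computational soundness allows $\widetilde O(\sqrt N)$ cost for general properties [HR25]. Du, Dwork, Tankala and Zhang [DDTZ26] study the privacy of the verifier's samples, and relate strongly private protocols to public-coin ones.

Several of our ingredients have precedents. Heavy elements are used to mask collisions in lower bounds for closeness testing [BFR+13, Val11]. Approximating nonnegative functions by squares of low-degree polynomials is central to [LRS15]. Replacing random blocks by $k$-wise independent ones, one at a time, follows [MZ13]. Tracking all derivatives of a polynomial along such a hybrid argument follows [Kan11, KM22].

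## 2 Technical Overview of Theorem 1.1

This section is informal, and ignores logarithmic factors. A YES instance is close to the empirical distribution of about $N$ random points. In a NO instance, half of the points instead arrive in *planted groups* from the list. The points of a random group are $k$-wise independent, for a large constant $k$. We turn the honest prover for YES instances into a cheating prover for NO instances.

### 2.1 Warm-up I: Hiding Noise

We first make the prover insensitive to individual points. It resamples an $\eta$ fraction of the points, and then behaves honestly for the *expected* input given the resampled one. This preserves each element's expected frequency, so the verifier sees only a small excess of collisions. With $\lambda=s/N$, the excess is $\eta\lambda^2$ per element. An element whose weight has second moment $w_2$ produces collisions at rate $\lambda^2w_2$, so it contributes $\eta^2\lambda^2/w_2$ to the $\chi^2$ distance.

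Heavy elements at unknown locations increase $w_2$. A single scale of heavy elements does not suffice, because the prover can cheaply describe a sizable set that avoids them. We therefore use all scales at once: an element has weight at least $K$ with probability $1/K$. Bringing its conditional second moment down to $w_2$ then costs $\Omega(1/w_2)$ bits. The prover sends only $c$ bits, and weights are capped at $1/\lambda$. So the verifier's advantage is about $\eta\lambda\sqrt{c+s}$.

### 2.2 Warm-up II: Planting One Group

Let $p_\tau(x)$ be the probability that the noisy prover follows the transcript $\tau$ on the point set $x$. If $c\ll\eta N$, then adding a random point changes $p_\tau$ by a small *relative* amount, even though $p_\tau$ may be exponentially small. It follows that $p_\tau\approx\psi_\tau^2$ for a polynomial $\psi_\tau$ of degree much less than $N$.

We cannot simply run this prover after planting a group, since it may recognize the group and give up. Instead, we *extrapolate* $\psi_\tau$ from the effects of adding fewer than $k$ of the group's points. These points are truly random.

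### 2.3 Towards Many Groups

The squares of the extrapolated values must still form a strategy. That is, the weight of a transcript must be close to the total weight of its continuations. Each extrapolation could magnify the error in this equation, and we need nearly $N$ extrapolations.

To control the error, we collect all derivatives of $\psi_\tau$ into one vector, whose norm bounds its own derivatives. We measure the error by a smooth function of this vector. Each planted group then raises the expected error by a negligible *additive* amount.

**Complexity.** The two steps require $c/N\ll\eta\ll 1/(\lambda\sqrt{c+s})$. Such an $\eta$ exists when $sc\sqrt{s+c}\ll N^2$.

**Organization of Paper.** Section 3 has preliminaries, and Section 4 defines the property and the instances. Section 5 hides the noise, and Section 6 analyzes extrapolation. Section 7 assembles the proof.

## 3 Preliminaries

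Distances between distributions are in total variation. Constants in $O(\cdot)$ depend only on $\gamma$, and $\widetilde O(\cdot)$ also hides powers of $\log N$. "W.h.p." means with probability $1-o(1)$. For a nonnegative vector $w$, we write $|w|$ for the sum of its entries and $D_w$ for the distribution $w/|w|$. We write $\mathrm{Poi}(w)$ for a vector of independent Poisson variables with means $w_i$.

**Definition 3.1** (Sample-oblivious proof system). The verifier tosses secret coins $\omega$. In each of $c$ rounds it sends a possibly empty string, determined by $\omega$ and the transcript, and the prover answers with one bit. The verifier then decides using $\omega$, the transcript, and $s$ independent samples from $D$.

- **Completeness:** if $D\in\mathcal P_N$, some prover is accepted with probability at least $2/3$.
- **Soundness:** if $D$ is $0.1$-far from $\mathcal P_N$, every prover is accepted with probability at most $1/3$.

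Longer prover messages are sent bit by bit, and shorter conversations are padded.

**Theorem 3.2** ([LN93]). *For every constant $\rho>0$, the value of a packing program $\max\{u\cdot y: My\le v,\ y\ge0\}$, where $M,u,v$ are nonnegative, can be approximated to within a factor $1+\rho$ in uniform NC.*

### 3.1 Finite Differences

Let $\Omega$ be a set of size $n$. We view $x\in\mathbb N^\Omega$ as a multiset of points, and write $x+S$ for the result of adding the entries of a tuple $S$. For a vector-valued function $f$, let $\partial_if(x)=f(x+i)-f(x)$. For $\mathbf i\in\Omega^t$, let $\partial_{\mathbf i}=\partial_{i_1}\cdots\partial_{i_t}$. Expectations over $\mathbf i$ are uniform.

Given a tuple $S\in\Omega^b$ and $T\subseteq[b]$, write $\partial_T=\prod_{j\in T}\partial_{S_j}$. Then $f(x+S)=\sum_T\partial_Tf(x)$. For a fixed integer $k$, the *extrapolation operator* is the truncated sum
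$$A_Sf=\sum_{|T|<k}\partial_Tf .$$
Grouping the omitted sets by their first $k$ elements gives
$$f(x+S)-A_Sf(x)=\sum_{|T|=k}\partial_Tf\big(x+(S_j)_{j>\max T}\big).\tag{1}$$
Every bilinear product satisfies the Leibniz rule
$$\partial_T(fg)=\sum_{T_1\cup T_2=T}\partial_{T_1}f\ \partial_{T_2}g.\tag{2}$$

Let $\Pi$ be the law of a vector of independent $\mathrm{Poi}(1)$ variables indexed by $\Omega$. Write $f=\sum_jf^{=j}$ for the orthogonal decomposition of $f\in L^2(\Pi)$ by polynomial degree. The orthonormal Charlier polynomials satisfy $\partial C_a=\sqrt a\,C_{a-1}$. This gives the standard identity, for bounded or polynomial $f$,
$$\mathbb E_{x\sim\Pi}\,\mathbb E_{\mathbf i\in\Omega^t}\|\partial_{\mathbf i}f(x)\|^2=\sum_j\frac{j(j-1)\cdots(j-t+1)}{n^t}\,\|f^{=j}\|_2^2 .\tag{3}$$

## 4 The Property and the Instances

**Construction 4.1** (The property). Let $n=2^\ell$ be the largest power of two below $N$. Identify a set $\Omega\subsetneq[N]$ with the field of size $n$. Put $k=\lceil1000/\gamma\rceil$ and $b=\ell^2$, and fix distinct $\alpha_1,\dots,\alpha_b\in\Omega$. A *group* is a set $\{g(\alpha_1),\dots,g(\alpha_b)\}$, where $g$ is a polynomial of degree less than $k$.

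Let $\mathcal C$ be the set of distributions over $[N]$ that give every group mass at most $1.1\,b/n$. Let $\mathcal P_N$ be the set of distributions within distance $0.01$ of $\mathcal C$.

**Claim 4.2.** *$\mathcal P$ is convex and satisfies the first item of Theorem 1.1.*

*Proof.* The set $\mathcal C$ is convex, and hence so is $\mathcal P_N$. Moving along a segment towards $\mathcal C$ shows that $\mathrm{dist}(D,\mathcal P_N)=\max\{0,\mathrm{dist}(D,\mathcal C)-0.01\}$. Moreover,
$$1-\mathrm{dist}(D,\mathcal C)=\max\big\{|y|:\ 0\le y\le D,\ \ y(G)\le1.1\,b/n\text{ for every group }G\big\}.$$
Indeed, if $D'\in\mathcal C$ then $y=\min(D,D')$ is feasible. Conversely, a feasible $y$ extends to a member of $\mathcal C$ by placing the missing mass outside $\Omega$. There are at most $n^k$ groups, and they can be listed in logarithmic space. So Theorem 3.2 applies. ∎

**Parameters.** From now on, suppose towards a contradiction that there is a proof system with $1\le s,c\le N^{1-\gamma}$ and $sc\sqrt{s+c}<N^{2-\gamma}$, where $N$ is large. Set
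$$\lambda=\frac{\ell s}{n},\qquad \eta=\frac{c\,n^{\gamma/2}}{n},\qquad d=\lceil n^{1-\gamma/16}\rceil,\qquad \sigma=\sqrt{2d/n},\qquad L=\Big\lfloor\frac n{2b}\Big\rfloor .$$
Then $\lambda=\widetilde O(n^{-\gamma})$, $\eta=O(n^{-\gamma/2})$, $\sigma=\Theta(n^{-\gamma/32})$, and
$$\eta\lambda\sqrt{c+\lambda n}=\widetilde O(n^{-\gamma/2}).\tag{4}$$

**Construction 4.3** (The instances).

- **Mask.** Let $j_*=\lfloor\log_2(1/\lambda)\rfloor$. Independently for each $i\in\Omega$, draw $K_i\in\{1,2,4,\dots,2^{j_*}\}$ with $\Pr[K_i\ge2^j]=2^{-j}$ for $0\le j\le j_*$. Put $\xi_i=K_i/\ell^2$. The mask $\xi$ is independent of the objects below.
- **Noise.** $\mathrm{Noise}(x)$ deletes each point of $x$ independently with probability $\eta$, and then adds $\mathrm{Poi}(\eta)$ points at each element. Let $x\sim\Pi$ and $x'=\mathrm{Noise}(x)$. The kept, deleted and added points are independent Poisson vectors, so $(x,x')$ and $(x',x)$ have the same law. Hence, given $x'$, the vector $x$ is distributed as $\mathrm{Noise}(x')$. Its conditional mean is $\bar x_i=(1-\eta)x'_i+\eta$.
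- **Planting.** Draw $n_0\sim\mathrm{Poi}(n)$ conditioned on $n_0\ge Lb$, and let $x^0$ consist of $n_0-Lb$ independent uniform points. Let $S_1,\dots,S_L$ be independent tuples $(g(\alpha_1),\dots,g(\alpha_b))$, for uniformly random $g$ of degree less than $k$. Let $S'_1,\dots,S'_L$ be independent and uniform in $\Omega^b$. Put
$$\tilde x=x^0+S_1+\dots+S_L,\qquad x^*=x^0+S'_1+\dots+S'_L .$$

The entries of each $S_j$ are uniform and $k$-wise independent. The law of $x^*$ is $\Pi$ conditioned on an event of probability $1-o(1)$.

**Claim 4.4.** *W.h.p. the vectors $\bar x+\xi$ and $\tilde x+\xi$ have total weight $(1+o(1))n$, the distribution $D_{\bar x+\xi}$ is in $\mathcal P_N$, and $D_{\tilde x+\xi}$ is $0.1$-far from $\mathcal P_N$.*

*Proof.* Since $\mathbb E\xi_i=O(1/\ell)$, w.h.p. $|\xi|=o(n)$. Also, w.h.p. $|x'|$ and $|\tilde x|$ are $(1+o(1))n$. This gives the total weights, and shows that $D_{\bar x+\xi}$ is $o(1)$-close to $D_{x'}$.

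With probability $1-n^ke^{-\Omega(b)}$, every group contains at most $1.05\,b$ points of $x'$. So w.h.p. $D_{x'}\in\mathcal C$, and then $D_{\bar x+\xi}\in\mathcal P_N$.

Let $U$ be the union of the planted groups. By pairwise independence, an element lies in a given planted group with probability at least $b/n-b^2/n^2$. So $\mathbb E|U|\ge(1-e^{-1/2}-o(1))n$, and McDiarmid's inequality gives $|U|\ge0.39\,n$ w.h.p. The set $U$ contains all $Lb$ planted points, and w.h.p. at least $0.19\,n$ points of $x^0$. Thus $D_{\tilde x+\xi}(U)\ge0.68$. Every member of $\mathcal C$ gives $U$ mass at most $1.1\,Lb/n\le0.55$, so every member of $\mathcal P_N$ gives it at most $0.56$. ∎

## 5 Hiding the Noise

The next proposition says that $c$ bits of information about the mask do not help the verifier to distinguish $x$ from its mean.

**Proposition 5.1.** *Fix $x'$ with all entries at most $\ell$, and let $x=\mathrm{Noise}(x')$. Let $m$ be a random $c$-bit string such that $(m,\xi)$ is independent of $x$. Then for any functions $f_m:\mathbb N^\Omega\to[0,1]$,*
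$$\Big|\mathbb E f_m\big(\mathrm{Poi}(\lambda(x+\xi))\big)-\mathbb E f_m\big(\mathrm{Poi}(\lambda(\bar x+\xi))\big)\Big|=o(1),$$
*uniformly in $x'$, $m$ and the functions.*

We first prove two claims. Information is measured in nats, and $\nu_0$ denotes the law of $K_i$.

**Claim 5.2.** *Every law $\nu$ on $\{1,2,4,\dots,2^{j_*}\}$ satisfies $1/\mathbb E_\nu[K^2]\le32\,\mathrm{KL}(\nu\|\nu_0)+16\lambda$.*

*Proof.* Let $w_2=\mathbb E_\nu K^2\ge1$. If $8w_2\ge2^{j_*}$, then $1/w_2\le16\lambda$. Otherwise choose $j\le j_*$ with $4w_2\le2^j<8w_2$. The event $K\ge2^j$ has probability $2^{-j}$ under $\nu_0$. Under $\nu$ it has probability at most $w_24^{-j}\le2^{-j}/4$. Hence
$$\mathrm{KL}(\nu\|\nu_0)\ge\sum_K\big(\sqrt{\nu(K)}-\sqrt{\nu_0(K)}\big)^2\ge\frac{2^{-j}}4\ge\frac1{32w_2}.\qquad∎$$

**Claim 5.3.** *For a uniformly random $R\subseteq\Omega$, we have $\mathbb E_R\sum_{i\in R}I(\xi_i;\,m,\xi_{R\setminus i})\le c$.*

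*Proof.* This is a form of Han's inequality. Let $\varphi(t)=\mathbb E_R\,I(\xi_R;m)$, where $R$ contains each element independently with probability $t$. Because the $\xi_i$ are independent, $\varphi'(t)=\sum_i\mathbb E_R\,I(\xi_i;m,\xi_{R\setminus i})$. This is nonnegative and nondecreasing in $t$. The quantity in the claim is $\frac12\varphi'(\frac12)\le\varphi(1)\le c$. ∎

*Proof of Proposition 5.1.* Given $\xi_i$, let $\pi^1_i$ and $\pi^0_i$ be the laws of the $i$-th count in the first and second experiments, respectively. Thus $\pi_i^0=\mathrm{Poi}(u_i)$, where $u_i=\lambda(\bar x_i+\xi_i)$ satisfies $\lambda K_i/\ell^2\le u_i=o(1)$. Both laws give $0$ probability at least $3/4$.

**One coordinate.** The variable $x_i-\bar x_i$ is a sum of at most $\ell+1$ independent centered variables. Up to sign, each is a centered $\mathrm{Bernoulli}(\eta)$ or $\mathrm{Poi}(\eta)$. Hence $\mathbb Ee^{\zeta(x_i-\bar x_i)}=1+\widetilde O(\eta|\zeta|^2)$ for complex $|\zeta|\le2$. Write
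$$\mathbb E\,e^{\lambda(z-1)(x_i-\bar x_i)}-1=\sum_{a\ge0}\beta_az^a .$$
Comparing generating functions shows that $\pi^1_i-\pi^0_i$ is the convolution $\beta*\pi_i^0$. Cauchy's estimate on the circles $|z|=1$ and $|z|=1/\lambda$ gives $|\beta_a|\le\widetilde O(\eta)\,\lambda^{\max(a,2)}$.

Let $a_0=\lceil2/\gamma\rceil$, and let $\delta_i$ be the part of the convolution that comes from $a\le a_0$. The remaining part has $\ell_1$ norm $o(1/n)$. Using $\lambda\le\ell^2u_i$ and $u_i\le1$, we get
$$|\delta_i(1)|\le\widetilde O(\eta\lambda^2),\qquad |\delta_i(y)|\le\widetilde O(\eta\lambda^2)\,\frac{y^{a_0}u_i^{y-2}}{y!}\quad(y\ge2).$$
Also $\pi^0_i(y)\ge u_i^y/(3\,y!)$.

Now let $K_i$ have an arbitrary law $\nu$. Increasing functions of $u_i$ are positively correlated, so for $y\ge2$
$$\mathbb E_\nu u_i^y\ge\mathbb E_\nu u_i^{y-2}\,\mathbb E_\nu u_i^2\ge(\mathbb E_\nu u_i^{y-2})^2\,\mathbb E_\nu u_i^2 .$$
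Summing over $y$ and applying Claim 5.2,
$$\chi_i(\nu):=\sum_{y\ge1}\frac{(\mathbb E_\nu\delta_i(y))^2}{\mathbb E_\nu\pi^0_i(y)}\le\frac{\widetilde O(\eta^2\lambda^4)}{\mathbb E_\nu u_i^2}\le\widetilde O(\eta^2\lambda^2)\big(\mathrm{KL}(\nu\|\nu_0)+\lambda\big).\tag{5}$$

**All coordinates.** Let $\pi^t_i=(1-t)\pi^0_i+t\pi^1_i$. Let $\Gamma(t)=\mathbb Ef_m(Y)$, where, given $(m,\xi)$, the $Y_i\sim\pi_i^t$ are independent. We must bound $|\Gamma(1)-\Gamma(0)|$.

We may generate $Y$ as follows. Draw an independent uniform set $R\subseteq\Omega$, and set $Y_i=0$ outside $R$. For $i\in R$, give each value $y\ge1$ probability $2\pi_i^t(y)$. The remaining probability, which is at least $1/2$, goes to $0$.

For $i\in R$, define
$$\Delta_i(y)=\mathbb E\big[f_m(y,Y_{-i})-f_m(0,Y_{-i})\ \big|\ m,R,\xi_R\big].$$
This depends only on $(m,R,\xi_{R\setminus i})$. For a function of independent variables, the variances of its one-variable conditional expectations sum to at most its variance. The $i$-th such variance here is at least $\sum_{y\ge1}\pi^t_i(y)\Delta_i(y)^2$, because $0$ has probability at least $1/2$. Since $\pi_i^t\ge(1-t)\pi_i^0$, we obtain
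$$\sum_{i\in R}\sum_{y\ge1}\pi^0_i(y)\Delta_i(y)^2\le\frac1{1-t}.\tag{6}$$
Differentiating the product measure gives
$$\Gamma'(t)=2\,\mathbb E\sum_{i\in R}\sum_{y\ge1}\delta_i(y)\Delta_i(y)+o(1).$$

Let $\nu_i$ be the law of $K_i$ given $(m,R,\xi_{R\setminus i})$. In the last display, and in the expectation of (6), we may replace $\delta_i$ and $\pi_i^0$ by their averages under $\nu_i$. Cauchy–Schwarz then gives
$$|\Gamma'(t)|\le\frac2{\sqrt{1-t}}\Big(\mathbb E\sum_{i\in R}\chi_i(\nu_i)\Big)^{1/2}+o(1).$$
For fixed $R$, we have $\mathbb E\,\mathrm{KL}(\nu_i\|\nu_0)=I(\xi_i;m,\xi_{R\setminus i})$. So (5) and Claim 5.3 bound the expected sum by $\widetilde O(\eta^2\lambda^2(c+\lambda n))$. Integrate over $t\in[0,1)$ and apply (4). ∎

## 6 Extrapolating a Noisy Prover

We state the two results of this section, and then prove them. The first replaces a noisy probability by the square of a polynomial.

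**Proposition 6.1.** *Let $q:\mathbb N^\Omega\to[2^{-c-7},1]$ and $p(x)=\mathbb E\,q(\mathrm{Noise}(x))$. Let $\psi$ be the projection of $\sqrt p$ onto polynomials of degree at most $d$ in $L^2(\Pi)$. Then*
$$\mathbb E_\Pi\psi^2\le\mathbb E_\Pi p\qquad\text{and}\qquad\mathbb E_\Pi|\psi^2-p|\le n^{-6}\,\mathbb E_\Pi p .$$

For a polynomial $\psi$, define the random variable
$$\tilde\psi=(A_{S_L}\cdots A_{S_1}\psi)(x^0).$$
The second result says that this extrapolation preserves approximate quadratic identities, and correlations with slowly varying tests.

**Proposition 6.2.** *Let $\psi$ be a polynomial of degree at most $d$ with values in a Euclidean space, and let $\mu=\mathbb E_\Pi\|\psi\|^2$.*

1. *For every symmetric bilinear form $B$ of norm at most $1$,*
$$\mathbb E|B(\tilde\psi,\tilde\psi)|=O\Big(\sqrt{\mu\,\mathbb E_\Pi|B(\psi,\psi)|}+n^{-3}\mu\Big).$$
2. *Let $F:\mathbb N^\Omega\to[0,1]$ satisfy $|\partial_{\mathbf i}F|\le\sigma^t$ everywhere, for all $\mathbf i\in\Omega^t$ and $t\le k$. Then*
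$$\Big|\mathbb E\big[\|\tilde\psi\|^2F(\tilde x)\big]-\mathbb E\big[\|\psi(x^*)\|^2F(x^*)\big]\Big|=O(n^{-6}\mu).$$

### 6.1 Steady Functions

**Definition 6.3.** A function $v:\mathbb N^\Omega\to\mathbb R^2$ is *$\theta$-steady* if
$$\mathbb E_{\mathbf i\in\Omega^t}\|\partial_{\mathbf i}v(x)\|\le\theta^t\|v(x)\|$$
for every $x$ and every $t\le k$. We identify a real function $p$ with $(p,0)$.

**Lemma 6.4.** *Let $\Phi(v)$ be either $\|v\|^{1/2}$ or $v/\|v\|^{1/2}$, with $\Phi(0)=0$. If $v$ is $\theta$-steady, where $\theta=o(1)$, then for every $x$ and every $t\le k$,*
$$\mathbb E_{\mathbf i\in\Omega^t}\|\partial_{\mathbf i}(\Phi\circ v)(x)\|^2=O(\theta^{t/2})\,\|v(x)\|.$$

*Proof.* We use induction on $t$. The case $t=0$ is immediate. If $v(x)=0$, then steadiness makes $v$ vanish on every multiset containing $x$, and there is nothing to prove. So by homogeneity assume $\|v(x)\|=1$.

Given $\mathbf i$, call a nonempty $T\subseteq[t]$ *large* if $\|\partial_Tv(x)\|>\theta^{|T|/2}$.

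Suppose first that no set is large. For $z\in[0,1]^t$, put $V(z)=\sum_T\big(\prod_{j\in T}z_j\big)\partial_Tv(x)$. Then
$$\partial_{\mathbf i}(\Phi\circ v)(x)=\int_{[0,1]^t}\frac{\partial^t\,\Phi(V(z))}{\partial z_1\cdots\partial z_t}\,dz .$$
We have $\frac12\le\|V\|\le\frac32$, and on this annulus $\Phi$ has bounded derivatives of each order. The mixed derivative of $V$ in the variables of $T$ has norm $O(\theta^{|T|/2})$. By the chain rule, the integrand has norm $O(\theta^{t/2})$. So this case contributes $O(\theta^t)$ to the expectation.

Otherwise, some $T$ is an inclusion-minimal large set. For fixed $T$, this event $\mathcal E_T$ depends only on the entries $\mathbf i_T$. Write
$$\partial_{\mathbf i}(\Phi\circ v)(x)=\sum_{W\subseteq T}\pm\,\partial_{[t]\setminus T}(\Phi\circ v)(x+\mathbf i_W).$$
On $\mathcal E_T$, every $W\subseteq T$ satisfies
$$\|v(x+\mathbf i_W)\|\le2^t+\|\partial_Tv(x)\|=O(\theta^{-|T|/2})\|\partial_Tv(x)\|.$$
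Condition on $\mathbf i_T$ and apply the induction hypothesis to each term. The contribution of $\mathcal E_T$ is at most
$$O\big(\theta^{(t-|T|)/2}\,\theta^{-|T|/2}\big)\,\mathbb E\|\partial_Tv(x)\|=O(\theta^{t/2}).$$
There are only $O(1)$ choices of $T$. ∎

### 6.2 Proof of Proposition 6.1

We first show that $p$ is $\theta$-steady for some $\theta=O(n^{-\gamma/4})$.

Let $Z$ be the multiset of points added by the noise, and put $\bar q(y)=\mathbb E\,q(y+Z)$. If $y$ consists of the surviving points of $x$, then $p(x)=\mathbb E\,\bar q(y)$ and $\partial_{\mathbf i}p(x)=(1-\eta)^t\,\mathbb E\,\partial_{\mathbf i}\bar q(y)$. So it suffices to show that $\bar q$ is $\theta$-steady.

Split $Z=Z^1+\dots+Z^k$ into independent Poisson vectors of rate $\eta/k$. Let $W^j_i=kZ^j_i/\eta-1$. The Poisson identity $\mathbb E\,\partial_if(Z^j)=\mathbb E[f(Z^j)W^j_i]$ gives
$$\mathbb E_{\mathbf i}|\partial_{\mathbf i}\bar q(y)|=\mathbb E[q(y+Z)\,\Xi],\qquad\text{where}\quad\Xi=\mathbb E_{\mathbf i}\Big[\varepsilon_{\mathbf i}\prod_{j\le t}W^j_{i_j}\Big]$$
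and $\varepsilon_{\mathbf i}$ is the sign of $\partial_{\mathbf i}\bar q(y)$.

Let $r\in\{c+7,c+8\}$ be even. All central moments of a Poisson variable are nonnegative. So expanding $\mathbb E\,\Xi^r$ shows that it is largest when all the signs are $+1$. In that case, $\Xi$ is a product of $t$ independent copies of $\mathrm{Poi}(M)/M-1$, where $M=\eta n/k\ge r$. The standard bound $\|\mathrm{Poi}(M)-M\|_r=O(\sqrt{rM})$ now yields $\|\Xi\|_r\le O(n^{-\gamma/4})^t$.

By Hölder's inequality, and since $2^{-r}\le q\le1$,
$$\mathbb E[q(y+Z)\,\Xi]\le\bar q(y)^{1-1/r}\|\Xi\|_r\le2\,\bar q(y)\,\|\Xi\|_r .$$
This proves steadiness.

Lemma 6.4 and identity (3), both with $t=k$, give
$$\|\sqrt p-\psi\|_2^2\le(2n/d)^k\,O(\theta^{k/2})\,\mathbb E_\Pi p=O(n^{-\gamma k/16})\,\mathbb E_\Pi p .$$
Projection does not increase the norm, so $\|\psi\|_2\le\|\sqrt p\|_2$. Hence
$$\mathbb E_\Pi|\psi^2-p|\le2\|\sqrt p\|_2\,\|\sqrt p-\psi\|_2\le n^{-6}\,\mathbb E_\Pi p.\qquad∎$$

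### 6.3 Proof of Proposition 6.2

Fix $B$. For a polynomial $\psi$, collect its derivatives into the vector
$$J\psi=\big(\sigma^{-t}n^{-t/2}\,\partial_{\mathbf i}\psi\big)_{t\ge0,\ \mathbf i\in\Omega^t},$$
which has finitely many nonzero entries. Define
$$Q_\psi=\|J\psi\|^2,\qquad v_\psi=\big(B(\psi,\psi),\ Q_\psi\big)\in\mathbb R^2 .$$
The map $J$ commutes with differences, and hence with $A_S$. Shifting the index $t$ in the definition shows that, at every point,
$$\mathbb E_{\mathbf i\in\Omega^t}\|\partial_{\mathbf i}J\psi\|^2\le\sigma^{2t}Q_\psi .\tag{7}$$
Both $Q_\psi$ and $v_\psi$ are quadratic in $J\psi$, and $Q_\psi\le\|v_\psi\|\le\sqrt2\,Q_\psi$. By (2), (7) and Cauchy–Schwarz, $Q_\psi$ is $3\sigma$-steady and $v_\psi$ is $5\sigma$-steady. In particular, since $b\sigma=o(1)$, a tuple $S'$ of at most $b$ independent uniform points satisfies
$$\tfrac12Q_\psi(x)\le\mathbb E\,Q_\psi(x+S')\le2Q_\psi(x).\tag{8}$$

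**Lemma 6.5** (One group). *Let $S\in\Omega^b$ have uniform, $k$-wise independent entries, and let $S'$ be uniform in $\Omega^b$. Let $F$ be as in Proposition 6.2. For every polynomial $\psi$ and every $x$, each of the following quantities is at most $n^{-7}Q_\psi(x)$:*

(a) $\big|\mathbb E\,Q_{A_S\psi}(x)-\mathbb E\,Q_\psi(x+S')\big|$;

(b) $\big|\mathbb E[\|A_S\psi(x)\|^2F(x+S)]-\mathbb E[\|\psi(x+S')\|^2F(x+S')]\big|$;

(c) $\mathbb E\|v_{A_S\psi}(x)\|-\mathbb E\|v_\psi(x+S')\|$.

*Proof.* Put $Q=Q_\psi$, $v=v_\psi$ and $\kappa=\sigma^{1/4}$. Then $\kappa^k=O(n^{-7.8})$. For expressions evaluated at $x$, write $X\approx X'$ if $\mathbb E\|X-X'\|=\widetilde O(\kappa^k)\,Q(x)$.

For $e\in\{1,2,\infty\}$, let $\mathcal K_e$ be the class of functions $f$ with the following property. For all $y$ and all $0\le t\le k$, the $L_e$ norm of $\partial_{\mathbf i}f(y)$ over $\mathbf i\in\Omega^t$ is $O(\kappa^t)\,Q(y)^{1/e}$. We use two rules.

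*Product rule.* Suppose that $f,g\in\mathcal K_2$, or that $f\in\mathcal K_1$ and $g\in\mathcal K_\infty$. Then for any bilinear product of norm $O(1)$,
$$fg\in\mathcal K_1\qquad\text{and}\qquad A_Sf\,A_Sg\approx A_S(fg).$$
The first assertion follows from (2) and Hölder's inequality. For the second, (2) shows that the difference is the sum of $\partial_{T_1}f\,\partial_{T_2}g$ over pairs with $|T_1|,|T_2|<k\le|T_1\cup T_2|$. There are $\widetilde O(1)$ such pairs. Each factor involves fewer than $k$ entries of $S$, which are independent and uniform. So Hölder's inequality bounds the expected norm of each term by $O(\kappa^k)Q(x)$.

*Averaging rule.* If $f\in\mathcal K_1$, then $\mathbb E\,A_Sf(x)\approx\mathbb E\,f(x+S')$. Indeed, $k$-wise independence gives $\mathbb E\,A_Sf=\mathbb E\,A_{S'}f$. For the remainder (1), condition each term on the entries after $\max T$, and then apply (8).

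By (7), both $\psi$ and $J\psi$ lie in $\mathcal K_2$. So $Q_{A_S\psi}=\|A_SJ\psi\|^2\approx A_SQ$, and the averaging rule gives (a).

For (b), note that $F\in\mathcal K_\infty$. By (1), $|F(x+S)-A_SF(x)|\le b^k\sigma^k$ for every $S$. Also $\mathbb E\,|A_S(\|\psi\|^2)|=\widetilde O(Q(x))$. Therefore
$$\|A_S\psi\|^2F(x+S)\approx A_S(\|\psi\|^2)\,F(x+S)\approx A_S(\|\psi\|^2)\,A_SF\approx A_S(\|\psi\|^2F).$$
Now apply the averaging rule.

For (c), factor $v=hu$, where $h=\|v\|^{1/2}$ and $u=v/\|v\|^{1/2}$. Lemma 6.4 shows that $h,u\in\mathcal K_2$. Applying the product rule first to $J\psi$ and then to $h$ and $u$,
$$v_{A_S\psi}\approx A_Sv\approx A_Sh\,A_Su .$$
Since $h^2=\|u\|^2=\|v\|$, the product rule also gives
$$\|A_Sh\,A_Su\|\le\tfrac12\big((A_Sh)^2+\|A_Su\|^2\big)\approx A_S(\|v\|).$$
Apply the averaging rule to $\|v\|=h^2\in\mathcal K_1$. ∎

We now plant the groups one at a time. For $0\le j\le L$, let
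$$\psi_j=A_{S_j}\cdots A_{S_1}\psi,\qquad z_j=x^0+S'_{j+1}+\dots+S'_L,$$
and consider the three expectations
$$\mathsf Q_j=\mathbb E\,Q_{\psi_j}(z_j),\qquad \mathsf V_j=\mathbb E\|v_{\psi_j}(z_j)\|,\qquad \mathsf F_j=\mathbb E\big[\|\psi_j(z_j)\|^2F(z_j+S_1+\dots+S_j)\big].$$

Fix $j\ge1$ and condition on everything except $S_j$ and $S'_j$. Apply Lemma 6.5 to $\psi_{j-1}$ at the point $z_j$, with the test $F(\cdot+S_1+\dots+S_{j-1})$. By (8), $\mathbb E\,Q_{\psi_{j-1}}(z_j)\le2\mathsf Q_{j-1}$. Hence each of
$$|\mathsf Q_j-\mathsf Q_{j-1}|,\qquad|\mathsf F_j-\mathsf F_{j-1}|,\qquad\mathsf V_j-\mathsf V_{j-1}$$
is at most $2n^{-7}\mathsf Q_{j-1}$.

The law of $z_0=x^*$ is at most $2\Pi$. So by (3) and $\sigma^2=2d/n$, we have $\mathsf Q_0\le2\sum_{t\ge0}2^{-t}\mu=4\mu$. Since $L\le n$, every $\mathsf Q_j$ is $O(\mu)$, and the errors over all steps add up to $O(n^{-6}\mu)$. The resulting bound on $|\mathsf F_L-\mathsf F_0|$ is part 2.

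For part 1, the inequality $\|v_\psi\|-Q_\psi\le|B(\psi,\psi)|$ gives
$$\mathsf V_L-\mathsf Q_L\le\mathsf V_0-\mathsf Q_0+O(n^{-6}\mu)\le2\,\mathbb E_\Pi|B(\psi,\psi)|+O(n^{-6}\mu).$$
At every point, $B(\psi_L,\psi_L)^2=(\|v_{\psi_L}\|-Q_{\psi_L})(\|v_{\psi_L}\|+Q_{\psi_L})$. By Cauchy–Schwarz,
$$\mathbb E|B(\tilde\psi,\tilde\psi)|\le\sqrt{(\mathsf V_L-\mathsf Q_L)\cdot3\mathsf Q_L},$$
which proves part 1. ∎

## 7 Full Proof of Theorem 1.1

By Claim 4.2, it remains to contradict the existence of the proof system assumed in Section 4.

**The verifier's test.** Fix coins $\omega$. They determine a binary tree of transcripts of depth $c$. For a leaf $\tau$ and a multiset $Y$, let $f_{\omega,\tau}(Y)$ be the probability that the verifier accepts when given the first $s$ points of a random ordering of $Y$. Set it to $0$ if $|Y|<s$.

If $|w|\ge n/2$, then $\mathrm{Poi}(\lambda w)$ w.h.p. contains at least $s$ points. In that case $\mathbb Ef_{\omega,\tau}(\mathrm{Poi}(\lambda w))$ is within $o(1)$ of the verifier's acceptance probability on $D_w$.

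For a fixed mask $\xi$, put
$$F_{\omega,\tau}(x)=\mathbb E\,f_{\omega,\tau}\big(\mathrm{Poi}(\lambda(x+\xi))\big).$$
Each difference $\partial_i$ convolves the law of the sample with a signed measure of $\ell_1$ norm at most $2\lambda$. So $|\partial_{\mathbf i}F_{\omega,\tau}|\le(2\lambda)^t\le\sigma^t$.

**The noisy prover.** Given $(x,\xi)$, this prover draws $x'=\mathrm{Noise}(x)$ and forms $\bar x$. With probability $0.99$, it follows the honest strategy for $D_{\bar x+\xi}$, defined arbitrarily if that distribution is not in $\mathcal P_N$. Otherwise it sends uniformly random bits.

For a partial transcript $\tau$, let $p_\tau(x)$ be the probability that this prover gives the answers in $\tau$ when it receives the messages in $\tau$. Given $x'$, this probability is at least $2^{-c-7}$, so Proposition 6.1 applies to $p_\tau$. Moreover, $p_\emptyset=1$, and $p_\tau=p_{\tau a0}+p_{\tau a1}$ for every next verifier message $a$. In particular, the $p_\tau$ sum to $1$ over each level of the tree.

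**Claim 7.1.** *We have $\mathbb E\sum_{\text{leaves }\tau}p_\tau(x^*)F_{\omega,\tau}(x^*)\ge0.66-o(1)$, where the expectation is over $\omega$, $\xi$ and $x^*$.*

*Proof.* The sum lies in $[0,1]$, so we may replace $x^*$ by $x\sim\Pi$ at a cost of $o(1)$. The expectation is then that of $f_{\omega,\tau}(\mathrm{Poi}(\lambda(x+\xi)))$, where $\tau$ is the transcript produced with the noisy prover.

Condition on $\omega$ and $x'$. W.h.p. all entries of $x'$ are at most $\ell$. Now $x$ is distributed as $\mathrm{Noise}(x')$, independently of the pair consisting of $\xi$ and the prover's $c$ bits. By Proposition 5.1, we may replace $x+\xi$ by $\bar x+\xi$ at a cost of $o(1)$. Claim 4.4 and completeness bound the result from below by $0.99\cdot\frac23-o(1)$. ∎

**The cheating prover.** Let the input be $D_{\tilde x+\xi}$. The cheating prover knows $\xi,x^0,S_1,\dots,S_L$. For each $\tau$, it takes the polynomial $\psi_\tau$ given by Proposition 6.1, and sets $\tilde p_\tau=\tilde\psi_\tau^2$. Note that $\tilde p_\emptyset=1$.

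After a transcript $\tau$ and a message $a$, it sends the bit $e$ with probability
$$\frac{\tilde p_{\tau ae}}{\tilde p_{\tau a0}+\tilde p_{\tau a1}}.$$
If the denominator vanishes, it answers arbitrarily. This strategy does not use $\omega$. Let $P_\tau$ be the probability that it gives the answers in $\tau$.

**Claim 7.2.** *For every $\omega$ and $\xi$, we have $\mathbb E\sum_{\text{leaves }\tau}|P_\tau-\tilde p_\tau|=O(n^{-2})$.*

*Proof.* At an internal node $\tau$ with next message $a$, let
$$\mathrm{err}_\tau=|\tilde p_\tau-\tilde p_{\tau a0}-\tilde p_{\tau a1}|.$$
Apply part 1 of Proposition 6.2 to $\psi=(\psi_\tau,\psi_{\tau a0},\psi_{\tau a1})$ and $B=\mathrm{diag}(1,-1,-1)$. Proposition 6.1 gives $\mu\le2\,\mathbb E_\Pi p_\tau$ and $\mathbb E_\Pi|B(\psi,\psi)|\le2n^{-6}\,\mathbb E_\Pi p_\tau$. Therefore $\mathbb E\,\mathrm{err}_\tau=O(n^{-3})\,\mathbb E_\Pi p_\tau$.

By the definition of the strategy,
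$$\sum_{e\in\{0,1\}}|P_{\tau ae}-\tilde p_{\tau ae}|=|P_\tau-\tilde p_{\tau a0}-\tilde p_{\tau a1}|\le|P_\tau-\tilde p_\tau|+\mathrm{err}_\tau .$$
So each of the $c\le n$ levels adds $O(n^{-3})$ to the expected total error. ∎

**Conclusion.** For fixed $\omega$ and $\xi$, we have
$$\begin{aligned}
\mathbb E\sum_{\text{leaves }\tau}P_\tau F_{\omega,\tau}(\tilde x)
&\ge\mathbb E\sum_\tau\tilde\psi_\tau^2\,F_{\omega,\tau}(\tilde x)-O(n^{-2})&&\text{(Claim 7.2)}\\
&\ge\mathbb E\sum_\tau\psi_\tau(x^*)^2F_{\omega,\tau}(x^*)-O(n^{-2})&&\text{(Proposition 6.2, part 2)}\\
&\ge\mathbb E\sum_\tau p_\tau(x^*)F_{\omega,\tau}(x^*)-O(n^{-2})&&\text{(Proposition 6.1).}
\end{aligned}$$
In the last two steps, the error at a leaf is $O(n^{-6})\,\mathbb E_\Pi p_\tau$, and the weights $\mathbb E_\Pi p_\tau$ sum to $1$.

Average over $\omega$ and $\xi$, and apply Claim 7.1. On the random input $D_{\tilde x+\xi}$, the cheating prover is accepted with probability at least $0.66-o(1)$. By Claim 4.4, this input is w.h.p. $0.1$-far from $\mathcal P_N$, so soundness bounds the same probability by $\frac13+o(1)$. This contradiction proves $sc\sqrt{s+c}\ge N^{2-\gamma}$.

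Finally, suppose $s+c<N^{4/5-\gamma}$. After padding so that $s,c\ge1$, we would have $sc\sqrt{s+c}=O(N^{2-5\gamma/2})$, which violates this inequality. ∎
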